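# Distributional Individual Fairness in Clustering via a Three-Step Walk

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson, Bera, Das and Liu showed that a $\rho$-approximate $\ell_p$-norm clustering can be made individually fair, under any $f$-divergence, at a cost of at most $3^{1-1/p}(\rho+2)$ times the fair optimum. We give a simpler proof. A point moves to its center in a fair solution, moves back to a random member of that cluster, and adopts that member's center in the given clustering. The result is fair because only the first step looks at the point. It is cheap because each step costs exactly as much as one of the two solutions. The nearest-center map of earlier analyses, and the distance estimate that goes with it, are not needed. The proof gives the factor $\rho+2$, covers combined individual and group fairness, and shows that the expected cluster sizes can be left unchanged.

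## 1 Introduction

When a clustering is used to make decisions about people, two nearly identical individuals may fall on opposite sides of a cluster boundary. Individual fairness, proposed by Dwork et al. [9] for classification, addresses this through randomization: similar individuals must receive similar distributions over outcomes.

Anderson et al. [2] brought this requirement to $k$-clustering. Their algorithm chooses centers with no regard to fairness and then computes the cheapest fair assignment to those centers. Their main theorem says that this loses only a constant factor. To prove it, one has to exhibit a cheap fair assignment to the chosen centers.

**Our approach: copy a random cluster-mate.** The usual construction sends each optimal center to the nearest chosen center. The resulting distances occur in neither solution, so a separate geometric estimate is needed to charge them to distances that do. We instead move only along assignments that the two solutions already make:

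$$
\text{point}\ \longrightarrow\ \text{its fair center}\ \longrightarrow\ \text{a random member of that cluster}\ \longrightarrow\ \text{that member's chosen center}.
$$

The second step is the first step reversed. The three steps therefore cost the fair optimum, the fair optimum again, and the cost of the given clustering.

### 1.1 Our Contribution

- **A simpler proof.** We prove the main theorem of [2], for the same algorithm, every $f$-divergence and every similarity measure (Theorem 5). The cost analysis is one triangle inequality whose three terms are known exactly. The only other tool is the data processing inequality, which we derive from Jensen's inequality.

- **A stronger conclusion.** The factor is $\rho+2$ in place of $3^{1-1/p}(\rho+2)$, and it is tight (Appendix A.3). Our assignment also keeps the size of every cluster in expectation (Remark 1), which the nearest-center construction does not.

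- **The other guarantees.** The same walk gives the approximation results of [2] for $k$-center (Remark 2) and for combined fairness (Theorem 7).

### 1.2 Related Work

The model and the algorithm are those of [2]. The nearest-center construction appears in the work on group fairness by Bercea et al. [4, Lemma 7] and Bera et al. [3, Lemma 4]. The latter obtain $\rho+2$ for all $p$ using Minkowski's inequality. Brubach et al. [7] apply the same argument to fractional assignments under pairwise constraints, and Kar et al. [11] apply it to another notion of individual fairness.

The simplest earlier route we know to the main theorem of [2] combines the cost analysis of [3, 7] with data processing. That route already gives $\rho+2$, so we claim no credit for the constant. It defines the nearest-center map, merges probabilities over its fibers, proves a pointwise distance bound from two triangle inequalities and the minimality of the map, and sums the bound back over the fibers. We replace these steps by a walk and the observation that its law is symmetric. Data processing and Minkowski's inequality are common to both proofs.

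The ingredients of the walk have precedents. Its second step is posterior resampling, which Blau and Michaeli [5] use to preserve a distribution at a factor two in squared error. Chaining couplings and applying Minkowski's inequality is the standard proof of the triangle inequality for Wasserstein distances [12]. Individuals inherit the outcomes of other individuals in the fair affirmative action of Dwork et al. [9] and in the matching algorithm of Böhm et al. [6]. Cheng et al. [8, Section 2.1] split a cluster proportionally among the centers of its members when analyzing a different algorithm for fair Euclidean $k$-means. Our contribution is to use these ideas in place of the nearest-center argument.

## 2 Problem Definitions and Preliminaries

Throughout, $V$ is a set of $n$ points with a metric $d$, and $1\le p<\infty$.

**Definition 1 ($f$-divergence).** Let $f:[0,\infty)\to\mathbb R$ be convex with $f(1)=0$. For distributions $P,Q$ on a finite set, let

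$$
D_f(P\|Q)=\sum_s Q(s)\,f\!\left(\frac{P(s)}{Q(s)}\right).
$$

Here $0f(0/0)=0$, and $0f(a/0)=\lim_{b\downarrow0}bf(a/b)\in(-\infty,\infty]$.

Convexity is part of the standard definition. The definition in [2] mentions only strict convexity at $1$, but the proof there uses convexity of $f$. We do not need strictness.

**Definition 2 (vanilla clustering).** A solution is a set $\mathcal C\subseteq V$ of at most $k$ centers with a map $\varphi:V\to\mathcal C$. Its cost is

$$
\mathcal L_p(\varphi,\mathcal C)=\Big(\sum_{j\in V}d(j,\varphi(j))^p\Big)^{1/p}.
$$

The least cost is denoted $\mathrm{OPT}_{\rm van}$.

**Definition 3 (individually fair clustering).** Fix $f$ and an arbitrary function $\mathcal F:V\times V\to\mathbb R_{\ge0}$. A *fair solution* is a set $\mathcal C\subseteq V$ of at most $k$ centers with distributions $(\mu_j)_{j\in V}$ on $\mathcal C$ satisfying

$$
D_f(\mu_i\|\mu_j)\le\mathcal F(i,j)\qquad\text{for all }i,j\in V. \tag{1}
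$$

Its cost is

$$
\mathcal L_p(\mu,\mathcal C)=\Big(\sum_{j\in V}\mathbb E_{c\sim\mu_j}\,d(j,c)^p\Big)^{1/p}.
$$

The infimum of these costs is denoted $\mathrm{OPT}_{\rm fair}$.

We have $\mathrm{OPT}_{\rm van}\le\mathrm{OPT}_{\rm fair}$, because replacing each $\mu_j$ by its cheapest outcome gives a vanilla solution that costs no more.

The following classical fact (see [1]) is proved in Appendix A.1.

**Fact 4 (data processing).** Let $K$ be a nonnegative matrix whose rows sum to $1$, and write $(PK)(c)=\sum_sP(s)K(s,c)$. Then $D_f(PK\|QK)\le D_f(P\|Q)$.

## 3 Algorithm for Individually Fair Clustering

We recall the algorithm of [2], state its guarantee, and then prove it.

> **Algorithm 1 (ALG-IF [2]).**
> 1. Compute a vanilla solution $(\mathcal C,\varphi)$ with a $\rho$-approximation algorithm $\mathcal A_1$.
> 2. Compute an optimal solution $\mu$ of FAIR-ASSGN on $\mathcal C$ with a solver $\mathcal A_2$.
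> 3. Output $(\mathcal C,\mu)$.

The program FAIR-ASSGN ranges over distributions $(x_j)_{j\in V}$ on $\mathcal C$:

$$
\min\ \sum_{j\in V}\sum_{c\in\mathcal C}x_j(c)\,d(j,c)^p
\qquad\text{subject to}\qquad
D_f(x_i\|x_j)\le\mathcal F(i,j)\quad\text{for all } i,j\in V.
$$

Write $T(\mathcal A)$ for the running time of $\mathcal A$.

**Theorem 5.** Algorithm 1 takes time $O(T(\mathcal A_1)+T(\mathcal A_2))$ and outputs a fair solution with

$$
\mathcal L_p(\mu,\mathcal C)\ \le\ (\rho+2)\,\mathrm{OPT}_{\rm fair}\ \le\ 3^{1-1/p}(\rho+2)\,\mathrm{OPT}_{\rm fair}.
$$

The running time and fairness are immediate. To bound the cost, we construct a cheap feasible solution of FAIR-ASSGN.

Take any fair solution $(\mathcal C^\star,\mu^\star)$. Let $w(s)=\sum_{i\in V}\mu^\star_i(s)$ be the expected size of the cluster of $s\in\mathcal C^\star$, and discard the centers with $w(s)=0$. Start at a uniformly random point $J\in V$ and take three steps:

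1. Move to a center $S$ drawn from $\mu^\star_J$.
2. Move to a point $J'$, choosing $i\in V$ with probability $\mu^\star_i(S)/w(S)$.
3. Move to $\varphi(J')\in\mathcal C$.

Let $x_j$ be the distribution of the endpoint $\varphi(J')$ given $J=j$.

**Lemma 6.** The assignment $x$ is feasible for FAIR-ASSGN, and

$$
\mathcal L_p(x,\mathcal C)\le2\,\mathcal L_p(\mu^\star,\mathcal C^\star)+\mathcal L_p(\varphi,\mathcal C).
$$

**Proof.** Given $S$, the last two steps do not depend on $J$. Thus $x_j=\mu^\star_jK$, where $K(s,c)=\Pr[\varphi(J')=c\mid S=s]$. By Fact 4,

$$
D_f(x_i\|x_j)\le D_f(\mu^\star_i\|\mu^\star_j)\le\mathcal F(i,j).
$$

For the cost, note that

$$
\Pr[J=j,\ S=s,\ J'=i]=\frac{\mu^\star_j(s)\,\mu^\star_i(s)}{n\,w(s)}
$$

is symmetric in $i$ and $j$. So $(J',S)$ has the same law as $(J,S)$, and in particular $J'$ is uniform. Put $\|Z\|=(n\,\mathbb E|Z|^p)^{1/p}$. The triangle inequality along the walk and Minkowski's inequality give

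$$
\mathcal L_p(x,\mathcal C)=\|d(J,\varphi(J'))\|
\le\underbrace{\|d(J,S)\|}_{=\ \mathcal L_p(\mu^\star,\mathcal C^\star)}
+\underbrace{\|d(S,J')\|}_{=\ \mathcal L_p(\mu^\star,\mathcal C^\star)}
+\underbrace{\|d(J',\varphi(J'))\|}_{=\ \mathcal L_p(\varphi,\mathcal C)}.\qquad\square
$$

**Proof of Theorem 5.** Since $\mu$ is optimal for FAIR-ASSGN, it costs no more than $x$. Taking the infimum over $(\mathcal C^\star,\mu^\star)$ in Lemma 6 gives

$$
\mathcal L_p(\mu,\mathcal C)\le2\,\mathrm{OPT}_{\rm fair}+\rho\,\mathrm{OPT}_{\rm van}\le(\rho+2)\,\mathrm{OPT}_{\rm fair}.\qquad\square
$$

**Remark 1.** Since $J'$ is uniform, $\sum_jx_j(c)=n\Pr[\varphi(J')=c]=|\varphi^{-1}(c)|$ for every $c\in\mathcal C$. The cost bound therefore still holds if FAIR-ASSGN is also required to keep every vanilla cluster size in expectation.

**Remark 2.** The proof applies to $k$-center ($p=\infty$) with the maximum norm in place of $\|\cdot\|$. Appendix A.2 gives the details.

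## 4 Individual Fairness and Group Fairness

The *combined* problem of [2] has possibly overlapping groups $G_1,\dots,G_\ell\subseteq V$ with parameters $\alpha_r,\beta_r$. Constraint (1) is imposed only on pairs that share a group. In addition, every center $c$ and every group $G_r$ must satisfy

$$
\beta_r\sum_{j\in V}\mu_j(c)\ \le\ \sum_{j\in G_r}\mu_j(c)\ \le\ \alpha_r\sum_{j\in V}\mu_j(c). \tag{2}
$$

The walk preserves these constraints too, as we check in Appendix B.

**Theorem 7.** On a feasible instance of the combined problem, Algorithm 1 with the combined constraints in Step 2 outputs a feasible solution of cost at most $\rho+2$ times the optimum.

## 5 Conclusion

The guarantee of Anderson et al. follows from letting each point copy the vanilla center of a random member of its fair cluster. The factor $\rho+2=1+1+\rho$ records the three steps of this walk. The argument applies to any constraint that is preserved when the same random relabeling rule is applied to every point's center.

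## Appendix A: Missing Details from Section 3

Appendix A.1 completes the proof of Theorem 5. The other two subsections are supplements.

### A.1 Proof of Fact 4

Delete the zero columns of $K$, which contribute nothing. First let $Q$ be any strictly positive vector, not necessarily of total mass $1$. For each $c$, Jensen's inequality with the weights $Q(s)K(s,c)/(QK)(c)$ gives

$$
(QK)(c)\,f\!\left(\frac{(PK)(c)}{(QK)(c)}\right)\le\sum_sK(s,c)\,Q(s)\,f\!\left(\frac{P(s)}{Q(s)}\right).
$$

Summing over $c$ proves the inequality, since the rows of $K$ sum to $1$.

If $Q$ has zero entries, add $\varepsilon$ to every entry and let $\varepsilon\downarrow0$. Both sides converge term by term, because $b\mapsto bf(a/b)$ is right-continuous on $[0,\infty)$. Indeed, for $a=0$ this function is linear. For $a>0$, use the continuity of $f$ on $(0,\infty)$ and, at $b=0$, the convention in Definition 1. $\square$

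### A.2 Individually Fair $k$-Center

Here the vanilla cost is $\max_jd(j,\varphi(j))$, and the fair cost is $\mathcal L_\infty(\mu,\mathcal C)=\max\{d(j,c):\mu_j(c)>0\}$. Step 2 tries the at most $nk$ values $R=d(j,c)$. It selects the least one for which some fair assignment to $\mathcal C$ uses only distances at most $R$.

Let $\|Z\|$ be the largest value that $|Z|$ takes with positive probability. This is a monotone norm that depends only on the law of $Z$, so the cost analysis of Section 3 applies unchanged. With the $2$-approximation for vanilla $k$-center [10], it gives the factor $4$ of [2].

For this one objective the nearest-center map does better. It gives $\rho+1$, because each optimal center is itself a point covered by $\mathcal C$; see [4, 7].

### A.3 On the Tightness of the Factor

**Claim 8.** Let $1\le p<\infty$, $\rho>1$ and $\gamma<\rho+2$. There is an instance with a $\rho$-approximate vanilla solution $(\mathcal C,\varphi)$ such that every fair assignment to $\mathcal C$ costs more than $\gamma\,\mathrm{OPT}_{\rm fair}$.

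**Proof.** Choose $\sigma\in[1,\rho)$ with $\sigma+2>\gamma$. Let $V$ consist of the $m^2$ cells of an $m\times m$ array, one hub for each row, and one hub for each column. Join each cell to its row hub by an edge of length $1$ and to its column hub by an edge of length $\sigma$. Let $d$ be the shortest-path metric and let $k=m$. Use total variation distance, $f(t)=|t-1|/2$, with $\mathcal F=0$ on pairs of cells in the same row and $\mathcal F=1$ otherwise. Fairness then means exactly that the cells of each row share one distribution.

Distinct points are at distance at least $1$, so $\mathrm{OPT}_{\rm van}^p\ge m^2$. Let $\mathcal C$ be the set of column hubs. The $p$-th power of its vanilla cost is at most $m^2\sigma^p+m(1+\sigma)^p$, so it is $\rho$-approximate for large $m$. Opening the row hubs instead shows that $\mathrm{OPT}_{\rm fair}^p\le m^2+m(1+\sigma)^p$.

Each column hub is at distance at least $\sigma+2$ from $m-1$ cells of every row. Hence any fair assignment $\mu$ to $\mathcal C$ has $\mathcal L_p(\mu,\mathcal C)^p\ge m(m-1)(\sigma+2)^p$. For large $m$ this exceeds $(\gamma\,\mathrm{OPT}_{\rm fair})^p$, where we may assume $\gamma>0$. $\square$

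## Appendix B: Missing Details from Section 4

**Proof of Theorem 7.** Run the walk from any feasible solution $(\mathcal C^\star,\mu^\star)$ of the combined problem, so that $x_j(c)=\sum_s\mu^\star_j(s)K(s,c)$. By Fact 4, $x$ satisfies (1) for every pair for which $\mu^\star$ does.

Now fix $c\in\mathcal C$. Multiply inequality (2) for $\mu^\star$ at the center $s$ by $K(s,c)\ge0$, and sum over $s$. The result is (2) for $x$ at $c$, so $x$ is feasible.

The cost bound of Lemma 6 does not use the constraints, and the proof finishes as for Theorem 5. $\square$
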